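\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Dset}{\mathcal D}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Gbar}{\overline G}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Short-Duration Limit Theorem for Controllability Allocation Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllability allocation scores (CASs) can be read as the probabilities with which input directions are chosen in randomized interventions. Sato proved that, if the starting-time densities converge in $L^1$ as the duration tends to zero, then the normalized Gramians converge uniformly. If the limiting problem is also feasible, optimal allocations exist for short durations and accumulate only at its solutions. This paper gives a simpler proof of the whole theorem under the same assumptions. Each criterion $\phi$ is replaced by $e^{-\phi}$, set to zero at singular matrices. This function is dominated by a multiple of the determinant and is therefore continuous on the positive semidefinite cone. One passage to the limit on a fixed compact set then covers both the volumetric and the weighted average-energy criteria, with no uniform eigenvalue bounds and no semicontinuity argument. The proof also halves the timing term in the Gramian error bound, and scalar examples show that neither of the two resulting numerical coefficients can be lowered in general.
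\end{abstract}

\section{Introduction}
\label{sec:intro}

Controllability allocation scores (CASs) divide an actuation budget among given input directions $b_1,\ldots,b_m\in\R^n$ so that selected outputs become easy to steer~\cite{SatoCAS}. They extend the controllability scores of~\cite{SatoTerasaki} and are defined through the system
\begin{equation}
\dot x(t)=Ax(t)+\sum_{i=1}^m\sqrt{p_i}\,b_iu_i(t),\quad y(t)=Cx(t),
\end{equation}
with $A\in\R^{n\times n}$ and $C\in\R^{r\times n}$. The weight vector $p$ ranges over a nonempty compact subset $\Pset$ of the probability simplex $\Delta_m\subset\R^m$. At a horizon $T>0$, it produces the Gramian
\begin{equation}
W(p,T):=\sum_{i=1}^m p_i\int_0^T Ce^{At}b_ib_i^\top e^{A^\top t}C^\top\dd t.
\end{equation}
Fix an $r\times r$ weight $Q\succ0$ and, for $X\succ0$, put
\begin{equation}
\phi_V(X):=-\log\det X,\qquad \phi_A(X):=\tr(QX^{-1}).
\label{eq:criteria}
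\end{equation}
The volumetric CAS ($\nu=V$) and the weighted average-energy CAS ($\nu=A$) are the solutions of
\begin{equation}
\min\{\phi_\nu(W(p,T)):p\in\Pset,\ W(p,T)\succ0\}.
\label{eq:cas}
\end{equation}

Sato~\cite{SatoOp} reinterpreted $p_i$ as the probability of applying a waveform of duration $\delta$ along $b_i$ at a random time. The main result of that paper, \cite[Theorem~2]{SatoOp}, describes the resulting Gramians and optimal allocations as $\delta\downarrow0$, and it is the basis for recovering \eqref{eq:cas} in the limit. Its difficulty lies at singular Gramians: the criteria \eqref{eq:criteria} blow up there, and the feasible set may depend on $\delta$ and fail to be closed.

Earlier work on CASs deals with this blow-up directly. Existence is proved in~\cite{SatoCAS} through compact sublevel sets. The proof in~\cite{SatoOp} uses a lower semicontinuous extension, bounds the optimal values uniformly in $\delta$, and derives for each criterion a uniform lower bound on the eigenvalues of the optimal Gramians. For the related problem of spatial discretization, Inoue and Sato~\cite[Sec.~4.2]{InoueSato} point out that the objectives need not converge uniformly, and they use epi-convergence~\cite{RW} instead. Here we remove the blow-up before taking any limit.

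The idea comes from optimal experimental design, whose connection with controllability scoring is studied in~\cite{SatoOED}. There it is customary to maximize versions of the D- and A-criteria that vanish at singular matrices~\cite{Kiefer,Pukelsheim}. Optimal designs are then automatically nonsingular once some design is; see, e.g., \cite[Sec.~2]{Pronzato}. Our final limit passage is the one in Berge's maximum theorem~\cite{Berge} for a constant constraint set. Neither idea is new, and we prove everything that we use.

This paper makes two contributions.
\begin{enumerate}
\item We give a short, self-contained proof of every assertion of \cite[Theorem~2]{SatoOp}. The uniform bounds on optimal values and eigenvalues are replaced by the single inequality
\[
e^{-\tr(QX^{-1})}\le\det X/\det Q\qquad(X\succ0),
\]
which involves neither the dynamics, the duration, nor the optimizers. Table~\ref{tab:compare} compares the two arguments.

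\item We lower the coefficient of the timing error in the Gramian bound from $1$ to $1/2$, and we show that both numerical coefficients are then best possible as universal constants. This estimate keeps the two-term splitting of~\cite{SatoOp}; the simplification is in the treatment of the optimizers.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Steps in the analysis of optimal allocations}
\label{tab:compare}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.27\columnwidth}p{0.35\columnwidth}p{0.27\columnwidth}@{}}
\toprule
Step & Proof in \cite{SatoOp} & Present proof\\
\midrule
Singular matrices & Blow-up on bounded sets & Inequality \eqref{eq:squeeze}\\
Existence & Semicontinuous extension & Continuity\\
Optimal values & Uniform upper bound & Not needed\\
Eigenvalues, $\nu=V$ & Uniform upper and lower bounds & Not needed\\
Eigenvalues, $\nu=A$ & Uniform lower bound & Not needed\\
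Limit passage & After feasibility checks for the limit and competitors & Directly on $\Pset$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} recalls the intervention model. Section~\ref{sec:limit} proves the limit theorem and applies it to \eqref{eq:cas}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} closes with a summary.

\emph{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm. For symmetric $X$, the relations $X\succ0$ and $X\succeq0$ indicate positive definiteness and semidefiniteness, and $\norm{X}=\max_{\norm z=1}|z^\top Xz|$. The cone of $r\times r$ matrices $X\succeq0$ is $\mathbb S^r_+$.

\section{Randomized Interventions}
\label{sec:model}

The definitions in this section are those of~\cite{SatoOp}, arranged so that the limiting problem is the case $\delta=0$. That paper also takes $\Pset$ convex and $C$ of full row rank; neither property is used below.

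\subsection{Intervention Protocol}

Each direction $b_i$ carries a fixed real waveform $\psi_i\in L^2([0,1])$ of unit norm. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_0^1|\psi_i(v)|\dd v\le1.
\label{eq:l1}
\end{equation}
For each $0\le\delta<T$, let $q_{i,\delta}$ be a probability density on $[0,T-\delta]$, extended by zero to $[0,T]$. The timing error is
\begin{equation}
\varepsilon_\delta:=\max_{1\le i\le m}\int_0^T|q_{i,\delta}(s)-q_{i,0}(s)|\dd s.
\end{equation}

A trial of duration $\delta>0$ draws an index $i$ with probability $p_i$ and then a starting time $s$ with density $q_{i,\delta}$. During $[s,s+\delta]$, the forcing $b_iu\,\psi_i((t-s)/\delta)$ with amplitude $u\in\R$ is added to $\dot x=Ax$. This shifts $y(T)$ by $\delta u\,\bar k_i^\delta(s)$, where
\begin{equation}
\begin{aligned}
\bar k_i^\delta(s)&:=\int_0^1h_i(s+\delta v)\psi_i(v)\dd v,\\
h_i(t)&:=Ce^{A(T-t)}b_i.
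\end{aligned}
\label{eq:kernel}
\end{equation}
We use \eqref{eq:kernel} for all $0\le\delta<T$ and $0\le s\le T-\delta$.

\subsection{Gramians and Allocation Criteria}

For $0\le\delta<T$, the normalized Gramian $\Gbar_\delta(p)\in\mathbb S^r_+$ is
\begin{equation}
\begin{aligned}
\Gbar_\delta(p)&:=\sum_{i=1}^mp_i\Gbar_{\delta,i},\\
\Gbar_{\delta,i}&:=\int_0^{T-\delta}q_{i,\delta}(s)\bar k_i^\delta(s)\bar k_i^\delta(s)^\top\dd s.
\end{aligned}
\label{eq:gram}
\end{equation}
Setting $\delta=0$ gives the limiting Gramians of~\cite{SatoOp},
\begin{equation}
\Gbar_{0,i}=\gamma_i\int_0^Tq_{i,0}(s)h_i(s)h_i(s)^\top\dd s,
\label{eq:gramzero}
\end{equation}
in which $\gamma_i:=(\int_0^1\psi_i(v)\dd v)^2$ is the waveform efficiency. For $\nu\in\{V,A\}$, the allocation problem at duration $\delta$ is
\begin{equation}
\min_{p\in\Dset_\delta}\phi_\nu(\Gbar_\delta(p)),\quad
\Dset_\delta:=\{p\in\Pset:\Gbar_\delta(p)\succ0\}.
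\label{eq:problem}
\end{equation}
We call the case $\delta=0$ the limiting problem.

\begin{remark}
For $\delta>0$ and $p\in\Dset_\delta$, the least expected input energy that shifts the mean output by $\eta$ is $\delta^{-1}\eta^\top\Gbar_\delta(p)^{-1}\eta$ \cite[Sec.~II-B]{SatoOp}. This explains the choice of \eqref{eq:problem} but plays no role in our proofs.
\end{remark}

\section{Short-Duration Limits and CAS Recovery}
\label{sec:limit}

We treat arbitrary starting-time densities first and then specialize to uniform timing.

\subsection{General Starting-Time Densities}

With maxima taken over $1\le i\le m$ and $0\le t\le T$, let
\begin{gather*}
M_0:=\max_{i,t}\norm{h_i(t)},\qquad M_1:=\max_{i,t}\norm{h_i'(t)},\\
\beta_\psi:=\max_i\int_0^1v|\psi_i(v)|\dd v.
\end{gather*}
The next statement contains \cite[Theorem~2]{SatoOp}, where the last term of \eqref{eq:uniform} is $M_0^2\varepsilon_\delta$.

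\begin{theorem}
\label{thm:limit}
For all $0<\delta<T$,
\begin{equation}
\sup_{p\in\Delta_m}\norm{\Gbar_\delta(p)-\Gbar_0(p)}
\le2\beta_\psi M_0M_1\delta+\tfrac12M_0^2\varepsilon_\delta.
\label{eq:uniform}
\end{equation}
Assume further that $\varepsilon_\delta\to0$ as $\delta\downarrow0$ and that $\Gbar_0(p^\circ)\succ0$ for some $p^\circ\in\Pset$. Then the following hold for each $\nu\in\{V,A\}$.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:problem} has a solution for all sufficiently small $\delta\ge0$.
\item[(b)] For any choice of solutions $p_{\nu,\delta}$, each accumulation point as $\delta\downarrow0$ lies in $\Dset_0$ and solves the limiting problem.
\item[(c)] When the limiting problem has only one solution, any such choice $p_{\nu,\delta}$ tends to that solution as $\delta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Gramian bound.}
Fix $i$ and a unit vector $z\in\R^r$, and put $a_\delta(s):=z^\top\bar k_i^\delta(s)$. Since $h_i$ is bounded by $M_0$ and is $M_1$-Lipschitz on $[0,T]$, \eqref{eq:l1} and \eqref{eq:kernel} give
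\[
|a_\delta|\le M_0,\qquad|a_\delta-a_0|\le\beta_\psi M_1\delta
\]
on $[0,T-\delta]$ for $0\le\delta<T$. Both $q_{i,\delta}$ and $q_{i,0}$ have mass one, so
\begin{align*}
z^\top(\Gbar_{\delta,i}-\Gbar_{0,i})z
={}&\int_0^{T-\delta}q_{i,\delta}\,(a_\delta+a_0)(a_\delta-a_0)\dd s\\
&+\int_0^T(q_{i,\delta}-q_{i,0})\bigl(a_0^2-\tfrac12M_0^2\bigr)\dd s.
\end{align*}
The two integrals are at most $2\beta_\psi M_0M_1\delta$ and $\frac12M_0^2\varepsilon_\delta$ in absolute value. Summing with weights $p_i$ and maximizing over $z$ gives \eqref{eq:uniform}.

\emph{Optimal allocations.}
Define $\Phi$ on $\mathbb S^r_+$ by $\Phi(X):=e^{-\phi_\nu(X)}$ if $X\succ0$ and $\Phi(X):=0$ otherwise. This function is continuous. Indeed, for $\nu=V$ it is the determinant. For $\nu=A$ and $X\succ0$, multiplying the inequalities $e^{-\mu}\le1/\mu$ over the eigenvalues $\mu$ of $Q^{1/2}X^{-1}Q^{1/2}\succ0$ yields
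\begin{equation}
0\le\Phi(X)\le\frac{\det X}{\det Q}.
\label{eq:squeeze}
\end{equation}
This also holds for singular $X\succeq0$ and gives continuity at every such matrix. Continuity at $X\succ0$ is clear.

Hence $F_\delta(p):=\Phi(\Gbar_\delta(p))$ attains its maximum on the compact set $\Pset$. It vanishes outside $\Dset_\delta$, and on $\Dset_\delta$ it is a positive, strictly decreasing function of the objective. Thus, whenever $\Dset_\delta\ne\varnothing$, the solutions of \eqref{eq:problem} are exactly the maximizers of $F_\delta$ on $\Pset$. By \eqref{eq:uniform}, $p^\circ\in\Dset_\delta$ for all small $\delta\ge0$, which proves~(a).

Let $\delta_j\downarrow0$ and $p_{\nu,\delta_j}\to p_*$, so that $p_*\in\Pset$. Then $\Gbar_{\delta_j}(p_{\nu,\delta_j})\to\Gbar_0(p_*)$ by \eqref{eq:uniform} and the linearity of $\Gbar_0$. Since $\Phi$ is continuous, every $p\in\Pset$ satisfies
\begin{equation}
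F_0(p_*)=\lim_jF_{\delta_j}(p_{\nu,\delta_j})\ge\lim_jF_{\delta_j}(p)=F_0(p).
\label{eq:passage}
\end{equation}
So $p_*$ maximizes $F_0$ on $\Pset$, which is (b) because $\Dset_0\ne\varnothing$. Finally, (c) follows from (b), since a family in a compact set with only one accumulation point converges to it.
\end{IEEEproof}

\begin{remark}
Under the assumptions of (a)--(c), exponentiation restores the uniform convergence that the objectives themselves may lack. All the Gramians lie in the compact set $\{X\in\mathbb S^r_+:\norm X\le M_0^2\}$, on which $\Phi$ is uniformly continuous. Hence $F_\delta\to F_0$ uniformly on $\Pset$. As $\max_\Pset F_0>0$, the optimal value $-\log\max_\Pset F_\delta$ of \eqref{eq:problem} converges to that of the limiting problem.
\label{rem:uniform}
\end{remark}

\subsection{Uniform Timing and the Original CAS}

Theorem~\ref{thm:limit} yields the recovery result \cite[Corollary~1]{SatoOp}, again with half the timing term.

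\begin{corollary}
\label{cor:recovery}
Let $q_{i,\delta}$ be uniform on $[0,T-\delta]$ for all $i$ and $0\le\delta<T$, and let all efficiencies equal $\gamma>0$. Then, for $0<\delta<T$,
\[
\sup_{p\in\Delta_m}\Bigl\lVert\Gbar_\delta(p)-\frac\gamma TW(p,T)\Bigr\rVert
\le M_0\Bigl(2\beta_\psi M_1+\frac{M_0}T\Bigr)\delta.
\]
If \eqref{eq:cas} is feasible, then (a)--(c) of Theorem~\ref{thm:limit} hold with \eqref{eq:cas} as the limiting problem.
\end{corollary}

\begin{IEEEproof}
Each of the intervals $[0,T-\delta]$ and $(T-\delta,T]$ contributes $\delta/T$ to $\varepsilon_\delta$, so $\varepsilon_\delta=2\delta/T$. The substitution $t=T-s$ in \eqref{eq:gramzero} gives $\Gbar_0(p)=(\gamma/T)W(p,T)$. For $c>0$, we have $\phi_V(cX)=\phi_V(X)-r\log c$ and $\phi_A(cX)=\phi_A(X)/c$. Thus the limiting problem and \eqref{eq:cas} have the same feasible set and the same solutions, and Theorem~\ref{thm:limit} applies.
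\end{IEEEproof}

\section{Scalar Examples}
\label{sec:examples}

Both examples take $n=r=1$ and $A=C=Q=b_i=1$. Then $h_i(t)=e^{T-t}$, $M_0=M_1=e^T$, and
\[
\bar k_i^\delta(s)=f_i(\delta)e^{T-s},\qquad f_i(\delta):=\int_0^1e^{-\delta v}\psi_i(v)\dd v.
\]

\emph{A feasible set that shrinks in the limit.}
Take $\Pset=\Delta_2$ and uniform timing. Let $\psi_1=1$, and let $\psi_2$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. For $\delta>0$,
\[
f_1(\delta)=\frac{1-e^{-\delta}}\delta,\qquad f_2(\delta)=\frac{(1-e^{-\delta/2})^2}\delta,
\]
while $f_1(0)=1$ and $f_2(0)=0$. Moreover,
\[
\Gbar_\delta(p)=\frac{e^{2T}-e^{2\delta}}{2(T-\delta)}\bigl(p_1f_1(\delta)^2+p_2f_2(\delta)^2\bigr).
\]
Therefore $\Dset_\delta=\Delta_2$ for $0<\delta<T$, but $\Dset_0$ omits the point $(0,1)$. Letting $p_1\downarrow0$ shows that
\[
\sup_{p\in\Dset_0}|\phi_\nu(\Gbar_\delta(p))-\phi_\nu(\Gbar_0(p))|=\infty
\]
for both criteria and every $0<\delta<T$. The functions $F_\delta$ nevertheless converge uniformly on $\Delta_2$ by Remark~\ref{rem:uniform}.

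\emph{Sharpness of the coefficients.}
Suppose that \eqref{eq:uniform} holds for all data with right-hand side $c_1\beta_\psi M_0M_1\delta+c_2M_0^2\varepsilon_\delta$, where $c_1$ and $c_2$ are universal constants. Take $m=1$ and $\psi_1=1$, so that $\beta_\psi=1/2$. We fix $\delta>0$ before choosing the densities. This is compatible with the hypothesis $\varepsilon_\delta\to0$, which does not restrict the density at any single positive duration.

First let $q_{1,\delta}=q_{1,0}$ be uniform on $[0,\sigma]$ with $\sigma<T-\delta$. Then $\varepsilon_\delta=0$, and letting $\sigma\downarrow0$ gives $1-f_1(\delta)^2\le c_1\delta/2$. Since $1-f_1(\delta)^2=\delta+O(\delta^2)$, we obtain $c_1\ge2$.

Next keep $q_{1,0}$, and let $q_{1,\delta}$ be uniform on $[T-\delta-\sigma,T-\delta]$. For small $\sigma$ the supports are disjoint, so $\varepsilon_\delta=2$. Letting $\sigma\downarrow0$ gives
\[
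e^{2T}-e^{2\delta}f_1(\delta)^2\le e^{2T}(c_1\delta/2+2c_2).
\]
Sending $\delta\downarrow0$ and then $T\to\infty$ yields $c_2\ge1/2$.

\section{Conclusion}
\label{sec:conclusion}

This paper reproved the short-duration limit theorem for CASs under its original assumptions, namely $L^1$ convergence of the starting-time densities and feasibility of the limiting problem. After exponentiation, both criteria extend continuously by zero to singular Gramians. Existence then follows from compactness, and the single line \eqref{eq:passage} shows that every accumulation point is both feasible and optimal. The Gramian estimate was obtained with the best universal coefficients, $2$ and $1/2$.

\end{document}
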